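# Sharp accuracy limits for linear systems with real spectrum under eigenspace excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a constant state matrix $A$ with real spectrum and a bounded time-varying output matrix, uniform observability is known to be equivalent to persistent excitation on each eigenspace. This paper determines the accuracy that this condition guarantees as the excitation level $\mu$ tends to zero, with $A$, the excitation window and the output bound fixed. If the positive eigenvalues $\lambda_1<\dots<\lambda_k$ are semisimple, the worst-case Kalman–Bucy covariance has exact order $\mu^{-\kappa}$, where
$$\kappa=\max\{m-\tfrac12,0\}+\sum_{j=1}^k\frac{\lambda_j+\lambda_{j-1}}{\lambda_j-\lambda_{j-1}},$$
$\lambda_0=0$, and $m$ is the size of the largest Jordan block at zero. If a positive eigenvalue is defective, the logarithm of the worst-case covariance has exact order $\mu^{-1/2}$. The lower bounds apply to every estimator and are attained by smooth periodic outputs. For $A=\operatorname{diag}(1,\dots,n)$ the exponent is $n^2$, whereas constant outputs give at most $1$. When $A$ has negative eigenvalues, they determine the best possible Gramian bound in the same way. For chains of $r$ integrators in at least two space dimensions, the worst-case convergence rate of the Riccati observer has order $\mu^{r/2}$.

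*Keywords:* Uniform observability; Persistence of excitation; Riccati equation; Fundamental limitations

## 1. Introduction

Riccati observers for navigation are usually justified in two steps. A persistence-of-excitation (PE) condition is shown to imply uniform observability (UO), and UO is used to bound the Riccati solution. The first step is typically proved by contradiction or compactness. It does not tell the designer what accuracy a given amount of excitation provides.

For constant dynamics with real spectrum, the qualitative question is settled. Hamel and Samson (2017, Lemma 2.7) derived UO from full-space PE of a weight applied to a constant observable pair. Wang, Berkane and Tayebi (2022, Lemma 1) used a stack built from the nilpotent part of the state matrix. Berkane (2026, Section 3) proved that, for bounded measurable outputs, PE on each eigenspace is necessary and sufficient. His proof ends with a finite covering of the unit sphere and does not track the excitation constant.

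The available quantitative results address other questions. The Riccati bounds of Kalman and Bucy (1961), Bucy (1967) and Pengov, Richard and Vivalda (2001) start from a Gramian bound, which is the unknown here. Chitour, Mason and Prandi (2021) found the worst decay rate and $L^2$ gain of persistently excited gradient flows. Theirs is the closest sharp result, and it corresponds to $A=0$ with a fixed gain. For time-invariant systems, Seidman (1988) and Trélat and Zuazua (2026) give small-time Gramian asymptotics, and Braslavsky et al. (1999) relate filtering limitations to unstable zeros. Park and Sahai (2013) study boundedness of the covariance under random measurement losses.

This paper determines how far the eigenspace criterion can be strengthened quantitatively.

The first contribution is the order of the worst-case estimation error for every state matrix with real spectrum. It is an explicit power of $1/\mu$ when the positive eigenvalues are semisimple, and it is exponential in $\mu^{-1/2}$ otherwise. The power is unbounded already among $2\times2$ diagonal matrices. The cause is a relay between modes: a time-varying sensor can stay blind to a growing trajectory for as long as some second mode is within a factor $\sqrt\mu$ of the leading one. We construct such a relay and prove that no sensor does worse.

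The second contribution is the corresponding result for the observability Gramian when $A$ has a negative eigenvalue. The upper bound holds however long the observation window is chosen.

An application to integrator chains gives the worst-case convergence rate in two or more space dimensions. It also shows that a fixed forgetting factor turns polynomial growth of the Riccati solution into exponential growth when the chain has at least two integrators. All constants may depend on $A$ and on the excitation window. Nonreal spectra and time-varying state matrices are not treated.

Section 2 fixes the setting. Sections 3 and 4 state the results on the estimation error and on the Gramian, and Section 5 treats integrator chains. The main proofs are in Appendices A–E.

**Notation.** Vector norms are Euclidean and matrix norms are induced. For an interval $I$, $|I|$ is its length and $\|f\|_I$ is the $L^2(I)$ norm. The eigenspace and generalized eigenspace of $A$ at $\lambda$ are $E_\lambda$ and $\mathcal G_\lambda$. The eigenvalue is *semisimple* if they coincide and *defective* otherwise. The letters $c,c'$ denote positive constants that depend only on $A$ and on the window length $\delta$ below. We write $X\lesssim Y$ for $X\le cY$, and $X\asymp Y$ when $X\lesssim Y\lesssim X$. All estimates are asserted for $0<\mu\le\mu_0(A,\delta)$. We put $\epsilon:=\sqrt\mu$.

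## 2. Excitation level and standard tools

Fix $\delta>0$ and $A\in\mathbb R^{n\times n}$ with real spectrum. Consider
$$\dot x=Ax+w,\qquad y=C(t)x+v. \tag{1}$$
A *window* is an interval of length $\delta$.

**Definition 1 (Excitation level).** The class $\mathcal C_\mu$ consists of the measurable functions $C:[0,\infty)\to\mathbb R^{p\times n}$, with $p$ arbitrary, such that $\|C(t)\|\le1$ and
$$\frac1\delta\int_t^{t+\delta}\|C(s)\xi\|^2ds\ge\mu\|\xi\|^2 \tag{2}$$
for every $t\ge0$ and every eigenvector $\xi$ of $A$.

By Berkane's theorem, a pair $(A,C)$ with $\|C(t)\|\le1$ is UO exactly when $C\in\mathcal C_\mu$ for some $\mu>0$. Let $P=P_C$ solve
$$\dot P=AP+PA^\top+I_n-PC^\top CP,\qquad P(0)=I_n, \tag{3}$$
and define the worst-case error
$$\mathcal P(\mu):=\sup_{C\in\mathcal C_\mu}\ \sup_{t\ge0}\|P_C(t)\|.$$

We use the classical minimum-energy description of $P$ (Mortensen, 1968). For an absolutely continuous curve $x$, put $w:=\dot x-Ax$ and
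$$J_T(x):=\|x(0)\|^2+\|w\|_{[0,T]}^2+\|Cx\|_{[0,T]}^2 .$$

**Lemma 2 (Minimum-energy formula).** Let $S:=P^{-1}$. Then $x(T)^\top S(T)x(T)\le J_T(x)$, with equality if $\dot x=(A+S)x$. Consequently,
$$\|P(T)\|=\max\{\|x(T)\|^2:\ J_T(x)\le1\}. \tag{4}$$

*Proof.* Since $\dot S=-SA-A^\top S-S^2+C^\top C$,
$$\frac{d}{dt}(x^\top Sx)=\|w\|^2+\|Cx\|^2-\|w-Sx\|^2. \tag{5}$$
Integrate, and note that $\dot x=(A+S)x$ can be solved backward from any terminal state. ∎

**Remark 3 (Arbitrary estimators).** For independent unit white noises and an independent standard Gaussian initial state, $P(T)$ is the least error covariance of any estimator that knows $C$ and $y|_{[0,T]}$.

There is also a deterministic reading. If $J_T(x)\le1$, the trajectories $\pm x$ both produce $y=0$ in (1), with initial state and disturbances of total energy at most one. Every estimator therefore has worst-case squared error at least $\|P(T)\|$.

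Replacing the identity weights in (3) by bounded, uniformly positive definite weights changes $J_T$, and hence $P$, only by bounded factors.

## 3. Worst-case estimation error

Let $\lambda_1<\dots<\lambda_k$ be the distinct positive eigenvalues of $A$, where $k=0$ is allowed. Set $\lambda_0:=0$ and $g_j:=\lambda_j-\lambda_{j-1}$. Let $m$ be the size of the largest Jordan block at zero, with $m=0$ if $A$ is invertible. Define
$$\sigma(A):=\sum_{j=1}^k\frac{\lambda_j+\lambda_{j-1}}{\lambda_j-\lambda_{j-1}},\qquad \kappa(A):=\sigma(A)+\max\{m-\tfrac12,0\}.$$

**Theorem 4 (Exact order of the error).** Let $A$ have real spectrum and let $\delta>0$.

(a) If every positive eigenvalue is semisimple, then $\mathcal P(\mu)\asymp\mu^{-\kappa(A)}$.

(b) If some positive eigenvalue is defective, then $\log\mathcal P(\mu)\asymp\mu^{-1/2}$.

In both cases, the lower bound holds for $\limsup_{t\to\infty}\|P_C(t)\|$ with a smooth periodic $C\in\mathcal C_\mu$. Each derivative of this $C$ is bounded independently of $\mu$, and $\|C(t)\xi\|^2\ge\mu\|\xi\|^2$ for every eigenvector $\xi$ at every instant.

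Appendix A proves the upper bounds and Appendix B the lower bounds.

The last assertion shows that the loss does not come from rough coefficients or from interruptions of the excitation. The negative eigenvalues and the length $\delta$ affect only the constants.

### 3.1 Restricted classes of sensors

For diagonalizable $A$, one might hope to improve the exponent by returning to the stronger full-space conditions of Hamel and Samson or of Wang et al. This does not help, whereas freezing the sensor does.

**Corollary 5 (Scalar, fully exciting and constant outputs).** Let $A$ have real spectrum.

(i) The lower bounds on $\mathcal P(\mu)$ remain valid when $\mathcal C_\mu$ is restricted to smooth outputs with one row.

(ii) If $A$ is diagonalizable, the lower bound remains valid when (2) is required for all $\xi\in\mathbb R^n$.

(iii) If $A$ is diagonalizable and $C\in\mathcal C_\mu$ is constant, then $\sup_t\|P_C(t)\|\lesssim\mu^{-1}$.

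Appendix C contains the proof.

### 3.2 Two illustrations

**Example 6 (A relay of modes).** For $A=\operatorname{diag}(1,\dots,n)$, the exponent is $\sum_j(2j-1)=n^2$. The periodic output of Theorem 4 produces an error of order $\mu^{-n^2}$. By Corollary 5(iii), freezing that output at any instant gives an error $O(\mu^{-1})$.

The mechanism is visible for $n=2$ along $x(t)=(e^t/\epsilon,\ e^{2t})$. For $t\le0$, a sensor with gain $\epsilon$ on the first state collects bounded energy. For $0\le t\le2\log(1/\epsilon)$, the ratio $x_2/x_1$ lies in $[\epsilon,1/\epsilon]$. A unit row orthogonal to $x(t)$ then has gain at least $\epsilon/\sqrt2$ on both eigenvectors and measures nothing. At the end of this interval, $x_2^2=\mu^{-4}$.

For $A=\operatorname{diag}(1,1+g)$ with $g>0$, the exponent is $2+2/g$, although it equals $1$ at $g=0$. Thus no exponent depending only on the dimension is possible, even for diagonal matrices.

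**Example 7 (An unstable Jordan block).** Let $A=\begin{bmatrix}\lambda&1\\0&\lambda\end{bmatrix}$ with $\lambda>0$. Then
$$\log\mathcal P(\mu)=\frac{4\lambda}{\sqrt\mu}+O\Bigl(\log\frac1\mu\Bigr). \tag{6}$$

For the lower bound, we normalize the unbounded output $[1,-t]$ that Berkane (2026) uses to show that boundedness is needed. Put $b:=\sqrt{1/\mu-1}$ and start time at $-b$. Let $C(t)=[1,-t]/\sqrt{1+t^2}$ on $[-b,b]$, and hold it constant afterwards. Its first entry is at least $\epsilon$, and it annihilates $x(t)=e^{\lambda t}(t,1)$ on $[-b,b]$. By (4), $\mathcal P(\mu)\ge e^{4\lambda b}$. For $\lambda=1$ and $\mu=0.01$, this exceeds $10^{17}$.

For the upper bound, let $J_T(x)\le1$ with $x(T)\ne0$, and put $z(t):=e^{A(t-T)}x(T)$. Backward variation of constants gives $\|x(t)-z(t)\|\lesssim1$ on $[0,T]$. Write $z=e^{\lambda t}(\ell,\dot\ell)$ with $\ell$ affine. The set where $\epsilon|\ell|<(1+\epsilon)|\dot\ell|$ is empty or an interval of length $2/\epsilon+2$.

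If $T\ge T_0:=2/\epsilon+2+2\delta$, some window $U\subset[T-T_0,T]$ avoids this set. On $U$, the first component $z_1$ varies by a bounded factor, and (2) gives
$$\|Cz/z_1\|_U\ge\sqrt\delta\Bigl(\epsilon-\frac{\epsilon}{1+\epsilon}\Bigr)\gtrsim\epsilon^2 .$$
Since $\|Cz\|_U\lesssim1$, we get $\|z\|\lesssim\epsilon^{-2}$ on $U$. Hence $\|z(T)\|\lesssim\epsilon^{-3}e^{2\lambda/\epsilon}$. If $T<T_0$, the same bound follows from $\|z(0)\|\lesssim1$. This proves (6).

## 4. The optimal Gramian bound

The eigenspace criterion asserts that the unnormalized Gramian
$$\widetilde W_T(t):=\int_0^Te^{A^\top s}C(t+s)^\top C(t+s)e^{As}\,ds$$
is uniformly positive definite for some $T$. The best bound that can be guaranteed at level $\mu$, allowing $T$ to depend on $C$, is
$$\mathcal W(\mu):=\inf_{C\in\mathcal C_\mu}\ \sup_{T>0}\ \inf_{t\ge0}\lambda_{\min}\bigl(\widetilde W_T(t)\bigr).$$
The obstruction now comes from stable modes, which can decay while they are hidden.

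**Theorem 8 (Exact order of the Gramian).** Let $A$ have real spectrum and at least one negative eigenvalue.

(a) If every negative eigenvalue is semisimple, then $\mathcal W(\mu)\asymp\mu^{\sigma(-A)}$.

(b) If some negative eigenvalue is defective, then $\log(1/\mathcal W(\mu))\asymp\mu^{-1/2}$.

The lower bounds on the Gramian hold with $T=1/\mu$ for all $C\in\mathcal C_\mu$.

Appendix D contains the proof.

In particular, the eigenspace criterion admits no version with a Gramian bound polynomial in $\mu$, even for a single stable $2\times2$ Jordan block.

## 5. Case study: integrator chains

Let $A$ be the state matrix of
$$\dot x_j=x_{j+1}\quad(1\le j<r),\qquad \dot x_r=0,\qquad x_j\in\mathbb R^d. \tag{7}$$
Condition (2) involves only the position block of $C$. The noise-free error of the Riccati observer satisfies
$$\dot e=(A-PC^\top C)e. \tag{8}$$
A common tuning adds a forgetting term $\theta P$ to the right side of (3); see, for example, Theodosis, Berkane and Dimarogonas (2021, Theorem 3).

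**Proposition 9 (Accuracy, rate and forgetting).** For the chain (7), the following hold.

(i) $\mathcal P(\mu)\asymp\mu^{-(r-1/2)}$.

(ii) For every $C\in\mathcal C_\mu$, the solutions of (8) satisfy
$$\|e(t)\|^2\lesssim\mu^{-(r-1/2)}\exp(-c\mu^{r/2}t)\,\|e(0)\|^2 .$$
If $d\ge2$, there is a constant $C\in\mathcal C_\mu$ for which (8) has a Lyapunov exponent at least $-c'\mu^{r/2}$.

(iii) If $r\ge2$ and a term $\theta P$ with fixed $\theta>0$ is added to (3), then $\log\sup_{C\in\mathcal C_\mu}\sup_t\|P(t)\|\asymp\mu^{-1/2}$. Here the constants also depend on $\theta$.

*Proof.* Part (i) is Theorem 4(a) with $k=0$ and $m=r$. Adding $\theta P$ replaces $A$ by $A+\frac\theta2I_n$, which has the same eigenvectors, so (iii) follows from Theorem 4(b). Part (ii) is proved in Appendix E. ∎

*Comparison with the Lyapunov estimate.* The usual analysis of $V=e^\top P^{-1}e$ uses $\dot V\le-V/\|P\|$. With the optimal bound (i), this gives a rate of order $\mu^{r-1/2}$. Part (ii) improves it for every $r\ge2$.

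*Bearing measurements.* The lower bounds in (i) and (iii) occur with a physical sensor. Take $d=2$ and $y=[-\sin\phi(t),\cos\phi(t)]x_1$. If $\eta/2\le\dot\phi\le\eta$ and $\eta$ is small, a change of variable shows that (2) holds with $\mu\asymp\eta^2$.

For (i), take $\phi=\eta t$ and identify $\mathbb R^2$ with $\mathbb C$. The spiral $x_1=e^{(1+\mathrm i)\eta t}$, with $x_{j+1}=\dot x_j$, gives zero output. For large $T$ its cost is $J_T(x)\asymp\eta^{2r-1}\|x(T)\|^2$, so $\|P(T)\|\gtrsim\mu^{-(r-1/2)}$.

For (iii), take $\phi=\arctan(\eta t)$ until $t=1/\eta$, and $\dot\phi=\eta/2$ afterwards. The straight path $x_1=(1,\eta t)$ gives zero output until $t=1/\eta$. Multiplying this trajectory by $e^{\theta t/2}$ and using (4) gives $\|P(1/\eta)\|\ge e^{\theta/\eta}$. With forgetting, $P$ is a gain matrix and no longer the error covariance of (7).

## 6. Conclusion

For real-spectrum dynamics, the accuracy guaranteed by eigenspace excitation is governed by the relative gaps between positive eigenvalues and by the Jordan structure at nonnegative eigenvalues. The negative eigenvalues play the corresponding role for the Gramian. Neither smoothness nor excitation at every instant improves the order of the worst-case error.

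In the defective case, the constant multiplying $\mu^{-1/2}$ was computed only for the block of Example 7. Its value for general $A$ remains open here, as does the worst-case convergence rate outside the chains covered by Proposition 9.

## Appendix A. Upper bounds in Theorem 4

Let $y$ be a vector polynomial of degree less than $n$, and let $I\subset I'$ be intervals. Scaling and equivalence of norms give
$$\|\dot y\|_I\lesssim|I|^{-1}\|y\|_I,\qquad \sup_{I'}\|y\|\lesssim|I|^{-1/2}\|y\|_I\quad\text{if }|I'|\lesssim|I|. \tag{A.1}$$

The next three lemmas assume $C\in\mathcal C_\mu$. They use (2) only on windows inside the interval under consideration.

**Lemma A.1 (One generalized eigenspace).** There is a constant $K=K(A,\delta)$ such that the following holds with $\tau:=\delta\lceil K/\epsilon\rceil$. Let $\lambda$ be an eigenvalue, and let $N:=(A-\lambda I_n)|_{\mathcal G_\lambda}$ have nilpotency index $m_\lambda$. If $\dot x=Nx+w$ in $\mathcal G_\lambda$ on an interval $I$ of length $\tau$, then
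$$\|x\|_I\lesssim\tau\|Cx\|_I+\tau^{m_\lambda}\|w\|_I .$$

*Proof.* On a window $U\subset I$, let $\bar x$ be the mean of $x$, and let $\xi$ be the orthogonal projection of $\bar x$ on $E_\lambda=\ker N$. We have $\|x-\bar x\|_U\le\delta\|\dot x\|_U$ and $\|\bar x-\xi\|\lesssim\|N\bar x\|$. Hence
$$\|x-\xi\|_U\lesssim\|Nx\|_U+\|w\|_U .$$
By (2), $\epsilon\|\xi\|_U\le\|C\xi\|_U\le\|Cx\|_U+\|x-\xi\|_U$. Adding in squares over a partition of $I$ into windows gives
$$\epsilon\|x\|_I\lesssim\|Cx\|_I+\|Nx\|_I+\|w\|_I. \tag{A.2}$$

Write $x=y+u$, where $y$ is the free solution with the same initial value on $I$. Variation of constants and Young's inequality give
$$\|u\|_I\lesssim\tau^{m_\lambda}\|w\|_I,\qquad \|Nu\|_I\lesssim\tau^{m_\lambda-1}\|w\|_I .$$
Since $y$ is a polynomial and $Ny=\dot y$, (A.1) yields
$$\|Nx\|_I\lesssim\tau^{-1}\|x\|_I+\tau^{m_\lambda-1}\|w\|_I .$$
The constants so far do not depend on $K$. For $K$ large, the term $\tau^{-1}\|x\|_I$ is absorbed by the left side of (A.2). ∎

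From now on $K$ is fixed, so $\tau\asymp1/\epsilon$. The next lemma is a quantitative form of the dominant-mode argument in Berkane (2026, Appendix A).

**Lemma A.2 (A general exponential bound).** If $\dot x=Ax+w$ on an interval $I$ of length $3n\tau$, then
$$\sup_I\|x\|\le e^{c/\epsilon}\bigl(\|Cx\|_I+\|w\|_I\bigr).$$

*Proof.* The forced response is at most $e^{c\tau}\|w\|_I$, so we may assume $w=0$ and $x\neq0$. Translate $I$ to start at zero. Write $x=\sum_\lambda e^{\lambda t}y_\lambda(t)$, where $y_\lambda$ is a polynomial in $\mathcal G_\lambda$, and put $Y_\lambda:=\sup_I\|y_\lambda\|$.

The function $\max_\lambda(\log Y_\lambda+\lambda t)$ has at most $n$ affine pieces. Hence one eigenvalue $\lambda$ attains the maximum throughout a subinterval of length $3\tau$. Let $I_0$ be its middle third, and let $g$ be the least gap between distinct eigenvalues ($g=1$ if there is only one). On $I_0$,
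$$Y_\nu e^{\nu t}\le e^{-g\tau}Y_\lambda e^{\lambda t}\qquad(\nu\ne\lambda).$$
Lemma A.1 and (A.1) now give
$$Y_\lambda\lesssim\sqrt\tau\,\|Cy_\lambda\|_{I_0}\le\sqrt\tau\,\|e^{-\lambda t}Cx\|_{I_0}+n\tau e^{-g\tau}Y_\lambda .$$
For small $\mu$ the last term is absorbed, so $Y_\lambda\le e^{c\tau}\|Cx\|_I$. Since $Y_\nu\le e^{c\tau}Y_\lambda$ for every $\nu$, the claim follows. ∎

**Lemma A.3 (Longest relay).** Let $z(t)=\sum_{j=1}^ke^{\lambda_jt}\xi_j$ with $\xi_j\in E_{\lambda_j}$, and let $R>0$. Suppose that $\|z(t_0)\|\le R$ and that $\|Cz\|_U\le R$ for every window $U\subset[t_0,T]$. Then
$$\|z(T)\|\lesssim R\,\epsilon^{-\sigma(A)} .$$

*Proof.* Put $a_j(t):=e^{\lambda_jt}\|\xi_j\|$ for $j\ge1$, and $a_0(t):=R$. For $t_0\le t\le T-\delta$, apply (2) to $\xi_j$ on $[t,t+\delta]$. The triangle inequality gives
$$\epsilon\,a_j(t)\lesssim\max_{0\le i\le k,\ i\ne j}a_i(t),\qquad 1\le j\le k.$$
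This also holds for $t\le t_0$, where $a_j\lesssim R$. Thus, with $L:=\log(c/\epsilon)>0$,
$$\min_{i\ne j}\log\frac{a_j(t)}{a_i(t)}\le L,\qquad t\le T-\delta, \tag{A.3}$$
for each $j\ge1$ with $\xi_j\ne0$.

The function $h:=\max_{0\le i\le k}\log a_i$ is convex and piecewise affine, and it equals $\log R$ near $-\infty$. Fix $j\ge1$. Let $[\alpha,\beta]$ be the part of $(-\infty,T-\delta]$ on which $h=\log a_j$, if it is nonempty. For $t\in[\alpha,\beta]$,
$$\log\frac{a_j(t)}{a_i(t)}\ge\begin{cases}g_j(t-\alpha),&i<j,\\ g_{j+1}(\beta-t),&i>j.\end{cases}$$
By (A.3), every such $t$ lies within $L/g_j$ of $\alpha$ or within $L/g_{j+1}$ of $\beta$. For $j=k$ only the first alternative occurs, and we set $1/g_{k+1}:=0$. Therefore $\beta-\alpha\le L/g_j+L/g_{j+1}$.

The slope of $h$ on this interval is $\lambda_j$. Summing over $j$,
$$h(T-\delta)-\log R\le L\sum_{j=1}^k\lambda_j\Bigl(\frac1{g_j}+\frac1{g_{j+1}}\Bigr)=L\,\sigma(A).$$
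The last window changes $\|z\|$ by a bounded factor. ∎

*Proof of the upper bounds.* Let $J_T(x)\le1$. Then
$$\|x(T)\|\le e^{c/\epsilon}. \tag{A.4}$$
This follows from Lemma A.2 if $T\ge3n\tau$, and from variation of constants otherwise. By (4), it proves the upper bound in (b).

For (a), put $R:=\epsilon^{-\max\{m-1/2,0\}}$. Split $x=x_-+x_0+x_+$, and likewise $w$, according to the sign of the eigenvalues. Set $z(t):=e^{A(t-T)}x_+(T)$, so that
$$x_+(t)-z(t)=-\int_t^Te^{A(t-s)}w_+(s)\,ds .$$
This kernel decays exponentially, as does the forward kernel for $x_-$. Hence $x-x_0-z$ is $O(1)$ on $[0,T]$, both uniformly and in $L^2$.

By (A.4), there is a constant $K_1$ such that $z$ is $O(1)$ on $(-\infty,T-K_1\tau]$, again uniformly and in $L^2$. Put
$$t_0:=\max\{0,\ T-(K_1+1)\tau\}.$$
Then $\|z(t_0)\|\lesssim1$; when $t_0=0$, this follows from $\|x(0)\|\le1$.

We claim that $\|x_0\|\lesssim R$ on $[t_0,T]$. Assume $m\ge1$, since otherwise $x_0=0$. Write $x_0=y+u$, where $y$ is the free solution starting from $x_0(t_0)$. The Cauchy–Schwarz inequality gives $\|u\|\lesssim\tau^{m-1/2}$ on $[t_0,T]$.

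- If $t_0=0$, then $\|y\|\lesssim\tau^{m-1}$ on $[0,T]$.
- If $t_0>0$, let $I:=[t_0,t_0+\tau]$. Since $\|z\|_I\lesssim1$, we have $\|Cx_0\|_I\lesssim1$. Lemma A.1 gives $\|x_0\|_I\lesssim\tau^m$, and thus $\|y\|_I\lesssim\tau^m$. By (A.1), $\|y\|\lesssim\tau^{m-1/2}$ on $[t_0,T]$.

This proves the claim. It follows that $\|Cz\|_U\lesssim R$ for every window $U\subset[t_0,T]$. The positive eigenvalues are semisimple, so Lemma A.3 applies to $z$. We obtain $\|x(T)\|\lesssim R\epsilon^{-\sigma(A)}=\epsilon^{-\kappa(A)}$, and (4) completes the proof. ∎

## Appendix B. Lower bounds in Theorem 4

In the constructions, $\epsilon$ is a free small parameter. We produce outputs with gain $\gtrsim\epsilon$ on all eigenvectors. Taking $\epsilon$ to be a large constant multiple of $\sqrt\mu$ then places them in $\mathcal C_\mu$.

Let $x$ and $\rho>0$ be smooth on $(-\infty,b+1]$. Call $(x,\rho)$ a *hidden pair* if the following hold, with constants independent of $\epsilon$.

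- **(H1)** $\rho+\operatorname{dist}(x,E_\lambda)\gtrsim\epsilon\|x\|$ at all times, for every eigenvalue $\lambda$.
- **(H2)** $\|\dot x-Ax\|\lesssim\rho$ at all times, and $\|\rho\|_{(-\infty,b]}\lesssim1$.
- **(H3)** $x(t)\to0$ as $t\to-\infty$, and $X:=(x,\rho)$ satisfies $\|X^{(i)}\|\le c_i\|X\|$ for every $i$.

**Lemma B.1 (A sensor that hides a curve).** Given a hidden pair, there is a smooth periodic $C$ with $\|C\|\le1$ such that $\|C(t)\xi\|\gtrsim\epsilon\|\xi\|$ for all times and all eigenvectors, and
$$\limsup_{t\to\infty}\|P_C(t)\|\gtrsim\|x(b)\|^2 .$$
Each derivative of $C$ is bounded independently of $\epsilon$.

*Proof.* Choose $a<b-2-\delta$ such that $\|x\|\le1$ on $[a,a+2]$. Let $\chi:[a,b+1]\to[0,1]$ be a smooth cutoff that equals one on $[a+1,b]$ and vanishes near both endpoints, with fixed derivative bounds. Put
$$q:=\sqrt{\rho^2+\|x\|^2},\qquad C:=I_n-\chi\,\frac{xx^\top}{q(q+\rho)}. \tag{B.1}$$
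This matrix is the identity on $x^\perp$, and it multiplies $x$ by $1-\chi(1-\rho/q)\in[\rho/q,1]$. Thus $\|C\|\le1$, and $\|Cx\|\le\rho$ wherever $\chi=1$. For every unit vector $\xi$,
$$\|C\xi\|^2\ge1-\frac{(x^\top\xi)^2}{q^2}=\frac{\rho^2+\operatorname{dist}(x,\mathbb R\xi)^2}{q^2}. \tag{B.2}$$
By (H1), this is $\gtrsim\epsilon^2$ when $\xi$ is an eigenvector.

The fraction in (B.1) is homogeneous of degree zero in $X$ and smooth near the compact set $\{q=1,\ \rho\ge0\}$. The chain rule and (H3) therefore give the derivative bounds. Since $C=I_n$ near both endpoints, it has a smooth periodic extension. Take $a$ as the origin of time.

Let $\psi$ vanish up to $a+1$, increase linearly to one at $a+2$, and equal one afterwards. Place a copy of $\psi x|_{[a,b]}$ in any period and extend it by zero to earlier times. By (H2), its cost is $\lesssim1$. It ends at $x(b)$, so (4) gives the bound once in every period. ∎

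**Lemma B.2 (Existence of hidden pairs).**

(i) If $k\ge1$, there is a hidden pair with $\dot x=Ax$ and $\|x(b)\|\gtrsim\epsilon^{-\sigma(A)}$.

(ii) If $m\ge1$, there is a hidden pair with $\|x(b)\|\gtrsim\epsilon^{-\kappa(A)}$.

(iii) If $\lambda>0$ is defective, there is a hidden pair with $\dot x=Ax$ and $\|x(b)\|\gtrsim e^{\lambda/\epsilon}$.

*Proof.* We treat (i) and (ii) together, with a curve $x=\sum_{j=0}^ka_j(t)\xi_j$. For $j\ge1$, let $\xi_j$ be a unit eigenvector for $\lambda_j$.

In case (i), set $R:=1$, $a_0:=0$ and $\rho(t):=1/\cosh(\lambda_1t)$, and omit the term $j=0$.

In case (ii), take a Jordan chain with $Af_1=0$ and $Af_{i+1}=f_i$ for $1\le i<m$. Set
$$\xi_0:=\sum_{i=1}^m\epsilon^{i-1}f_i,\qquad R:=\epsilon^{1/2-m},\qquad a_0:=Re^{\epsilon t},\qquad \rho:=\epsilon^ma_0=\sqrt\epsilon\,e^{\epsilon t}.$$
Note that $(\epsilon I_n-A)\xi_0=\epsilon^mf_m$.

Put $t_1:=0$ and $t_{j+1}:=t_j+2\log(1/\epsilon)/g_{j+1}$. Let $b:=t_k$, with $b:=0$ if $k=0$. For $j\ge1$, define $a_j$ by
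$$\dot a_j=\lambda_ja_j,\qquad a_1(0)=R/\epsilon,\qquad a_{j+1}(t_j)=\epsilon\,a_j(t_j).$$
The ratio $a_{j+1}/a_j$ increases from $\epsilon$ at $t_j$ to $1/\epsilon$ at $t_{j+1}$. Moreover,
$$a_{j+1}(t_{j+1})=\epsilon^{1-2\lambda_{j+1}/g_{j+1}}a_j(t_j)=\epsilon^{-(\lambda_{j+1}+\lambda_j)/g_{j+1}}a_j(t_j).$$
Hence $a_k(b)=R\epsilon^{-\sigma(A)}$. The spectral projectors are bounded, so $\|x\|\asymp\sum_ja_j$. This gives the claimed size of $x(b)$ and also (H3).

The defect $\dot x-Ax$ is zero in case (i) and equals $\rho f_m$ in case (ii). Since $\epsilon b\lesssim1$, (H2) follows.

To prove (H1), we first show that
$$\epsilon a_j\lesssim\rho+\sum_{i\ne j}a_i,\qquad 1\le j\le k. \tag{B.3}$$

- For $t\le t_j$, we have $\epsilon a_j\le a_{j-1}$, except when $j=1$ in case (i), where $\epsilon a_1\le\rho$. For $j=1$ in case (ii), we use $\epsilon\le\lambda_1$.
- For $t\ge t_j$ and $j<k$, we have $\epsilon a_j\le a_{j+1}$.
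- For $j=k$, the first bound persists on $[b,b+1]$ up to a constant factor.

Inequality (B.3) also holds for $j=0$ when $m=1$, because then $\rho=\epsilon a_0$. When $m\ge2$ in case (ii), we have instead
$$\operatorname{dist}(x,E_0)\gtrsim\|Ax\|\gtrsim a_0\|A\xi_0\|\gtrsim\epsilon a_0 .$$
Finally, $\operatorname{dist}(x,E_\lambda)\gtrsim\sum_{i:\lambda_i\ne\lambda}a_i$ for every eigenvalue $\lambda$. Together these estimates give (H1).

For (iii), choose $f_1\neq0$ and $f_2$ with $Af_1=\lambda f_1$ and $Af_2=\lambda f_2+f_1$. Put
$$x:=e^{\lambda t}(tf_1+f_2),\qquad \rho:=1/\cosh(\lambda t/2),\qquad b:=1/\epsilon .$$
For $t\le0$, we have $\|x\|\lesssim\rho$. For $0\le t\le b+1$, we have $\operatorname{dist}(x,E_\lambda)\gtrsim e^{\lambda t}\gtrsim\epsilon\|x\|$, and the distance to any other eigenspace is $\gtrsim\|x\|$. This is (H1). Conditions (H2) and (H3) and the size of $x(b)$ follow directly from the formulas. ∎

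Lemmas B.1 and B.2 give the lower bounds and the last assertion of Theorem 4, unless $k=m=0$. In that case $\kappa(A)=0$, and $C=I_n$ suffices because $P(t)$ converges to a positive definite matrix. ∎

## Appendix C. Proof of Corollary 5

(i) Take the output $C$ of Theorem 4 at level $4n\mu$. Let
$$\vartheta(s):=n^{-1/2}(\cos s,\dots,\cos ns)^\top,\qquad C_1(t):=\vartheta(\omega t)^\top C(t).$$
The mean of $\vartheta\vartheta^\top$ is $I_n/(2n)$, and $\dot C$ is bounded. Integration by parts gives, uniformly over windows $U$,
$$\int_UC_1^\top C_1=\frac1{2n}\int_UC^\top C+O(1/\omega).$$
Hence $C_1\in\mathcal C_\mu$ for large $\omega$. Since $C_1^\top C_1\preceq C^\top C$, (4) gives $\|P_{C_1}\|\ge\|P_C\|$.

For the other parts, let $I$ be an interval of fixed length, and let the exponents $\nu_j$ be bounded and uniformly separated. Linear independence of exponentials and compactness give
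$$\Bigl\|\sum_je^{\nu_j\,\cdot}u_j\Bigr\|_I^2\gtrsim\sum_je^{2\nu_jt}\|u_j\|^2,\qquad t\in I, \tag{C.1}$$
for arbitrary vectors $u_j$.

(ii) The case $k=m=0$ is covered by $C=I_n$. Otherwise use the output of Appendix B. Since $m\le1$, (B.3) holds for every term of $x$, and the vectors $\xi_j$ do not depend on $\epsilon$.

Let $\xi$ be any unit vector and let $\Pi$ be the orthogonal projector on $\xi^\perp$. The $\xi_j$ are pairwise nonparallel, so $\|\Pi\xi_j\|\gtrsim1$ for all but at most one $j$. Every window contains an interval $I$ of length $\delta/2$ lying within one period. On $I$, the functions $a_j$, $\rho$ and $q$ vary by bounded factors. Applying (C.1) to $\Pi x$ and using (B.3) gives
$$\|\rho\|_I^2+\|\Pi x\|_I^2\gtrsim\epsilon^2\sup_Iq^2 .$$
By (B.2), $\|C\xi\|_I^2\gtrsim\epsilon^2$. Rescaling $\epsilon$ by a constant proves the claim.

(iii) Write $\xi=\sum_\lambda\xi_\lambda$ with $\xi_\lambda\in E_\lambda$. By (C.1),
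$$\int_0^1\|Ce^{As}\xi\|^2ds\gtrsim\sum_\lambda\|C\xi_\lambda\|^2\gtrsim\mu\|\xi\|^2 .$$
If $J_T(x)\le1$ and $T\ge1$, then $x$ is within $O(1)$ of a free solution on $[T-1,T]$. Hence $\|x(T)\|^2\lesssim1/\mu$. For $T<1$, variation of constants gives $\|x(T)\|\lesssim1$. ∎

## Appendix D. Proof of Theorem 8

Reversing time replaces $A$ by $-A$ and preserves both the eigenvectors and condition (2).

*Upper bounds on $\mathcal W$.* Apply Lemma B.2(i) or (iii) to $-A$. Define $C$ on $(-\infty,b]$ by (B.1) with $\chi=1$. After rescaling $\epsilon$ by a constant, $s\mapsto C(b-s)$ belongs to $\mathcal C_\mu$. Since $x(b-s)=e^{As}x(b)$, its Gramian satisfies, for every $T$,
$$x(b)^\top\widetilde W_T(0)\,x(b)\le\|\rho\|_{(-\infty,b]}^2\lesssim1 .$$
Thus $\mathcal W(\mu)\lesssim\|x(b)\|^{-2}$, which gives both upper bounds.

*Lower bounds on $\mathcal W$.* Take $T=\epsilon^{-2}=1/\mu$, which exceeds $3n\tau$ for small $\mu$. Lemma A.2 proves (b).

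For (a), reverse time and rename $-A$ as $A$, so that the positive eigenvalues are semisimple. We must show that $\dot x=Ax$ and $\|Cx\|_{[0,T]}\le1$ imply $\|x(T)\|\lesssim\epsilon^{-\sigma(A)}$.

By Lemma A.2, $\|x(0)\|$ and $\|x(T)\|$ are at most $e^{c/\epsilon}$. Exponential decay over a time $T/3$ then gives
$$\|x_-\|\le\epsilon\ \text{ on }[T/3,T],\qquad \|x_+\|\le\epsilon\ \text{ on }[0,2T/3].$$
Hence $\|Cx_0\|_{[T/3,2T/3]}\lesssim1$. Choose $I\subset[T/3,2T/3]$ whose length is a multiple of $\tau$ and at least $T/4$. Lemma A.1 with $w=0$, added in squares, gives $\|x_0\|_I\lesssim\tau$. By (A.1),
$$\sup_{[0,T]}\|x_0\|\lesssim\tau/\sqrt T\lesssim1 .$$
Lemma A.3 now applies with $z=x_+$, $t_0=T/3$ and $R\asymp1$, and gives the required bound. ∎

## Appendix E. Proof of Proposition 9(ii)

*Decay.* We use the hole-filling device of Widman (1971). Let $\Theta:=\tau\lceil\tau^{r-1}\rceil\asymp\mu^{-r/2}$ and $I:=[t,t+\Theta]$. For a solution of $\dot x=(A+S)x$, put $Q:=x^\top Sx$ and $w:=Sx$. By (5),
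$$D:=Q(t+\Theta)-Q(t)=\|w\|_I^2+\|Cx\|_I^2 .$$
Lemma A.1, added in squares, gives $\|x\|_I^2\lesssim\Theta^2D$.

Let $\psi$ vanish before $t$ and increase linearly to one on $I$. Lemma 2 yields
$$Q(t+\Theta)\le J_{t+\Theta}(\psi x)\le2D+2\Theta^{-2}\|x\|_I^2\lesssim D .$$
Thus $Q(t)\le\gamma Q(t+\Theta)$, where $\gamma<1$ depends only on $A$ and $\delta$.

Let $e$ solve (8) and put $V:=e^\top Se$. Direct differentiation gives
$$\frac d{dt}(Se)=-(A+S)^\top Se,\qquad \dot V=-\|Ce\|^2-\|Se\|^2\le0 .$$
The first identity shows that $e^\top Sx$ is constant. Choose $x(t+\Theta)=e(t+\Theta)$. The Cauchy–Schwarz inequality gives
$$V(t+\Theta)^2\le V(t)Q(t)\le\gamma V(t)V(t+\Theta).$$
Hence $V(t+\Theta)\le\gamma V(t)$. Since $V(0)=\|e(0)\|^2$ and $\|e\|^2\le\mathcal P(\mu)V$, the decay estimate follows from part (i).

*Sharpness.* For $r=1$, take $C=\epsilon I_d$. The matrix in (8) then tends to $-\epsilon I_d$.

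Let $r\ge2$. It suffices to treat $d=2$, since further coordinates can be measured in full by a separate block. Identify $\mathbb R^2$ with $\mathbb C$, put $\eta:=2\epsilon$, and define
$$Cx:=\tfrac12\,(x_{j+1}-\mathrm i\eta x_j)_{j=1}^{r-1}.$$
Then $C\in\mathcal C_\mu$, and the constant pair $(A,C)$ is observable. Thus $P(t)$ converges exponentially to the positive definite solution $P_\infty$ of the algebraic Riccati equation. The Lyapunov exponents of (8) are the real parts of the eigenvalues of the limiting matrix.

With $F:=A+P_\infty^{-1}$, the algebraic equation gives $A-P_\infty C^*C=-P_\infty F^*P_\infty^{-1}$. It also gives the return-difference identity
$$\|(\mathrm i\omega I_r-F)\xi\|^2=\|(\mathrm i\omega I_r-A)\xi\|^2+\|C\xi\|^2,\qquad\omega\in\mathbb R,\ \xi\in\mathbb C^r. \tag{E.1}$$
Let $|\omega|\le1$. The definition of $C$ and the first row of $\mathrm i\omega I_r-A$ show that
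$$\|\xi\|\lesssim|\xi_1|+\|C\xi\|,\qquad |\omega-\eta|\,|\xi_1|\le\|(\mathrm i\omega I_r-A)\xi\|+2\|C\xi\| .$$
By (E.1), the $r-1$ largest singular values of $\mathrm i\omega I_r-F$ are therefore $\asymp1$, and the smallest is $\gtrsim|\omega-\eta|$. At $\omega=\eta$, the vector $\xi=(1,\mathrm i\eta,\dots,(\mathrm i\eta)^{r-1})$ shows that the smallest is at most $\eta^r$. Consequently,
$$|\det(\mathrm i\omega I_r-F)|\gtrsim|\omega-\eta|,\qquad|\det(\mathrm i\eta I_r-F)|\lesssim\eta^r .$$

Let $h$ be the distance from $\mathrm i\eta$ to the spectrum of $F$. The second inequality gives $h\lesssim\eta$, so $\eta+h\le1$. Moving from $\mathrm i\eta$ to $\mathrm i(\eta+h)$ at most doubles the distance to each eigenvalue. Hence
$$h\lesssim|\det(\mathrm i(\eta+h)I_r-F)|\le2^r|\det(\mathrm i\eta I_r-F)|\lesssim\mu^{r/2}.$$
The limiting matrix of (8) is similar to $-F^*$, so it has an eigenvalue with real part at least $-c'\mu^{r/2}$. ∎
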